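\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}

\title{Semialgebraic Problems Solvable by Rational Iteration\\ in Real and Complex Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized mixed Newton method minimizes real functions by iterating in complex space, and it has been observed to prefer global minima. Motivated by this, we characterize the semialgebraic problems in $\R^N$ that a rational iteration can solve for generic data and almost every starting point. Superattracting limits are possible exactly when polynomial equations single out a nonempty set of solutions. Strictly stable limits are possible exactly when equations and $N$ strict inequalities do so. For $N\ge2$, asymptotically stable limits are possible whenever solutions exist. In particular, the global minimizer of a generic coercive univariate polynomial of fixed even degree $d\ge6$ can be found by a rational iteration in $z,\bar z$, but by none on the real line. We also show that a rational or analytic method for which global minimizers of generic coercive polynomials of degree $d$ in $n$ variables are strictly stable must attract to non-global minima on an open set of polynomials, unless $d=2$ or $(n,d)=(1,4)$. For fixed $n$ the number of these minima is of order $d^n$. The constructions are existence results and carry no complexity bounds.
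\end{abstract}

\section{Introduction}

The regularized mixed Newton method (RMNM) of Yudin et al.~\cite{Y}, which builds on~\cite{B}, minimizes $f=\sum_j|g_j|^2$ with holomorphic $g_j$ by the iteration
\[
z^{k+1}=z^k-\Big(\frac{\partial^2f(z^k)}{\partial\bar z\partial z}+P\Big)^{-1}\frac{\partial f(z^k)}{\partial\bar z},\qquad P\succ0 .
\]
By~\cite{Y}, a critical point is strictly stable precisely when it is a minimum with positive definite Hessian. To minimize a nonnegative real polynomial $F$, the authors extend it to $\C^n$ and use
\begin{equation}\label{penalty}
f(z)=|F(z)|^2+2\gamma^2\sum_{l=1}^n\cosh(2\operatorname{Im}z_l),
\end{equation}
where the penalty supplies the regularization. For three test polynomials they report that every real starting point they tried led to the global minimum. Their explanation is that the imaginary directions destabilize the other minima.

Can a fixed formula, applied repeatedly without comparisons or restarts, be guaranteed to select the global minimum? What do the imaginary directions contribute? We answer these questions for rational formulas, by treating all semialgebraic problems at once.

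Let the data $a$ range over a nonempty open semialgebraic set $A\subset\R^l$. \emph{Generic} means outside a proper algebraic subset. A \emph{problem} is a semialgebraic set $S\subset A\times\R^N$ whose fibers $S_a$, the sets of solutions, are nonempty. A \emph{rational method} is a map
\[
T_a(z)=G(a,z)/H(a,z),\qquad z\in\R^N,
\]
where $G$ is a polynomial map and $H$ is a nonzero polynomial. It is defined where $H\ne0$. On $\C^n=\R^{2n}$ these are the maps rational in $a,z,\bar z$.

A fixed point is \emph{superattracting} if the Jacobian $T_a'$ vanishes there, so that convergence is at least quadratic. It is \emph{strictly stable} if $T_a'$ has spectral radius less than $1$ there. It is \emph{asymptotically stable} if it is Lyapunov stable and attracts a neighborhood. The method \emph{solves $S$} with limits of one of these types if, for generic $a$, almost every orbit is defined for all times and converges to a fixed point of that type in $S_a$.

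Define the \emph{index} $\iota(S)$ as the least $s$ for which there are polynomials $q_0,\dots,q_s$ such that
\begin{equation}\label{basic}
\emptyset\ne\{z:\ q_0(a,z)=0,\ q_1(a,z)>0,\dots,q_s(a,z)>0\}\subset S_a\qquad\text{for generic }a\in A.
\end{equation}
Put $\iota(S)=\infty$ if there is no such $s$.

\begin{theorem}\label{main}
A problem $S$ in $\R^N$ is solved by some rational method
\begin{itemize}
\item[(a)] with superattracting limits if and only if $\iota(S)=0$;
\item[(b)] with strictly stable limits if and only if $\iota(S)\le N$;
\item[(c)] with asymptotically stable limits if and only if $N\ge2$ or $\iota(S)\le1$.
\end{itemize}
If $N=1$ and the sets $S_a$ are finite, then $\iota(S)\le1$ is necessary even when the limits are only required to lie in $S_a$.
\end{theorem}

Passing from $\R^n$ to $\C^n$ leaves the index unchanged and doubles $N$, so Theorem~\ref{main} measures exactly what this passage gains. In Section~\ref{sec:min} we apply it to the global minimization of polynomials of even degree $d$ with positive definite leading form. For $n=1$ and $d\ge6$ this problem can be solved in the complex plane and cannot be solved on the real line. However, its index is infinite unless $d=2$ or $(n,d)=(1,4)$. Outside these cases strict stability is incompatible with a guaranteed preference for the global minimum. Theorem~\ref{false} quantifies this obstruction and extends it to analytic formulas such as the one derived from~\eqref{penalty}.

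The study of generally convergent, purely iterative algorithms goes back to Smale~\cite{Sm}. McMullen~\cite{Mc} proved that no complex rational iteration in one variable finds roots of polynomials of degree at least four. Doyle and McMullen~\cite{DM} characterized by Galois groups what towers of such iterations compute. Shub and Smale~\cite{SS} showed that root finding becomes possible once complex conjugation is allowed, and part (a) is close in spirit to their result. These works concern equations, whereas optimization also involves inequalities. To our knowledge, characterizations such as (b) and (c) were not known.

Two of our algebraic tools have classical origins. Lemma~\ref{detector} is a form of Motzkin's elimination of inequalities~\cite{Mo}. The sign arguments of Section~\ref{sec:min} are instances of Br\"ocker's fan arguments~\cite{ABR}. A related obstruction is due to Nie~\cite{N}, who used nonreal singular points to show that cones of nonnegative forms of degree above two have no log-polynomial barrier.

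\section{Reduction and necessary conditions}\label{sec:red}

Let $K=\R(a)$. We use three standard facts~\cite{BCR}: first-order formulas define semialgebraic sets, semialgebraic families of nonempty sets have semialgebraic selections, and a semialgebraic function of $a$ is generically a root of a monic polynomial over $K$.

\subsection{Normal form}

Choose a semialgebraic selection $z^*(a)\in S_a$. If a description~\eqref{basic} is given, choose it generically in the set described there. Let $I\subset K[z]$ be the ideal of polynomials that vanish at $z^*(a)$ for generic $a$. It is proper, radical and zero-dimensional. A generic real linear form separates its zeros over $\overline K$ and hence generates $K[z]/I$. After a linear and a triangular polynomial change of coordinates over $K$ we therefore have
\[
z=(x,y),\qquad y=(y_2,\dots,y_N),\qquad I=(p(x),y_2,\dots,y_N),
\]
with $p\in K[x]$ monic and squarefree. Such changes do not affect Theorem~\ref{main}.

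A polynomial that is generically nonzero at $z^*(a)$ is not a zero divisor modulo $I$, so it is a unit modulo $I$. Thus, given~\eqref{basic}, we have $q_0\in I$, and $q_j(x):=q_j(a,x,0)$ is coprime to $p$ for $j\ge1$. In this case call a real root $\zeta$ of $p$ \emph{good} if $q_j(\zeta)>0$ for all $j\ge1$. If no description is given, call $\zeta$ good if $(\zeta,0)=z^*(a)$. In both cases, for generic $a$ a good root exists, and $(\zeta,0)\in S_a$ for every good root.

\begin{lemma}\label{small}
Suppose that, for generic $a\in A$, a first-order property $\Pi(a,\varepsilon)$ holds for all sufficiently small $\varepsilon>0$. Then there is $\varepsilon\in K$ such that $\varepsilon(a)>0$ and $\Pi(a,\varepsilon(a))$ hold for generic $a\in A$.
\end{lemma}

\begin{proof}
Let $\varepsilon_0(a)$ be the supremum of all $t\le1$ such that $\Pi(a,\cdot)$ holds on $(0,t)$. Generically $1/\varepsilon_0$ is a root of a monic polynomial with coefficients $c_i\in K$. By Cauchy's bound we may take $\varepsilon=(2+\sum c_i^2)^{-1}$.
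\end{proof}

\begin{lemma}\label{detector}
There is $\rho\in K[x,w]$, monic in $w$ of some degree $D\ge1$, with the following properties for generic $a$. For every complex root $\zeta$ of $p$, all roots of $\rho(\zeta,\cdot)$ satisfy $|w-1|<\frac12$. For real $\zeta$, one of them is real if and only if $\zeta$ is good.
\end{lemma}

\begin{proof}
Among the real roots, goodness is a Boolean combination of conditions $q(\zeta)>0$ with $q\in K[x]$. We may take each $q$ coprime to $p$, by changing its residue to $-1$ modulo every irreducible factor of $p$ that divides it. The negation of $q>0$ is then $-q>0$. Hence goodness takes the form $\bigvee_i\bigwedge_j\,q_{ij}(\zeta)>0$. Put
\[
\rho=\prod_i\prod_{\pm}\Big(w-1-\sum_{j\ge1}\pm\,\varepsilon^j\sqrt{q_{ij}(x)}\Big).
\]
The inner product runs over all choices of signs, so it is a polynomial. Fix $i$ and a real root $\zeta$. If some $q_{ij}(\zeta)$ is negative, the first such term dominates the imaginary part of the sum for small $\varepsilon$. So all sufficiently small $\varepsilon$ work, and Lemma~\ref{small} applies.
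\end{proof}

For a parameter $\delta>0$ define
\begin{equation}\label{R}
R(x,y)=\prod_{p(\zeta)=0}\ \prod_{\rho(\zeta,w)=0}(x-\zeta+\delta wy),
\end{equation}
where $y$ is a scalar and the products run over complex roots with multiplicity. By symmetry, $R\in K[\delta,x,y]$. For small $\delta$, its real linear factors come from the good roots, and every good root contributes at least one.

\subsection{Necessary conditions}

By the Schur--Cohn criterion~\cite{Ma}, there are $N$ polynomials $\Delta_1,\dots,\Delta_N$ in the entries of a real $N\times N$ matrix which are all positive exactly when its spectral radius is less than $1$. Put $Q_i=H^{2k}\Delta_i(T')$, with $k$ so large that $Q_i$ is $H$ times a polynomial in $G$, $H$ and their first derivatives. Then
\begin{equation}\label{SC}
z\text{ is a strictly stable fixed point}\iff G=Hz,\quad Q_1>0,\dots,Q_N>0 .
\end{equation}
Such a point attracts an open set, so it lies in $S_a$ if $T$ solves $S$. This proves necessity in (b).

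Likewise, the superattracting fixed points are given by polynomial equations and the inequality $H^2>0$. In the normal form of this description $H^2$ is coprime to $p$. All real roots are therefore good, and $\iota(S)=0$. This proves necessity in (a).

Now let $N=1$. Suppose that for generic $a$ almost every orbit converges to a point of $S_a$, and that the limits are asymptotically stable or the sets $S_a$ are finite. Then $T\circ T$ is not the identity. Write $T$ in lowest terms over $K$. An orbit cannot converge to a pole, so every limit is a root of the numerator of $T-x$. Let $p_i$ be the distinct irreducible factors of this numerator. For generic $a$, at each root $\zeta$ of $p_i$ we have
\[
T(T(\zeta+u))=\zeta+u+c_i(\zeta)u^{k_i}+O(u^{k_i+1}),
\]
where $k_i\ge1$ and $c_i\in K[x]$ is coprime to $p_i$.

If $k_i$ is odd and $c_i(\zeta)>0$, then $\zeta$ repels, and only countably many orbits converge to it. Every other real root attracts an interval, and so lies in $S_a$. For $k_i=1$ this uses $1+c_i(\zeta)=T'(\zeta)^2\ge0$. Take $q_0=\prod p_i$, and choose $q_1$ congruent modulo $p_i$ to $-c_i$ for odd $k_i$ and to $1$ for even $k_i$. Clearing denominators by squares gives~\eqref{basic} with $s=1$. This proves necessity in (c) and the last assertion of Theorem~\ref{main}.

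\section{Construction of the iterations}\label{sec:con}

We fix a generic $a$ and build $T_a$ by a rational formula with finitely many parameters. They are chosen one after another, each sufficiently small or large in terms of the earlier choices. The requirements on them are first-order conditions involving finitely many auxiliary constants and arcs, which can be selected semialgebraically. Convergence is deduced from these conditions. Lemma~\ref{small} then turns the parameters, one at a time, into elements of $K$, so that $T$ is a rational method.

Each map below has a Jacobian determinant that is not identically zero, so preimages of null sets are null. We may therefore disregard orbits that enter a given null set, such as the zero set of a denominator. By the center-stable manifold theorem~\cite[Theorem III.7]{Sh}, we may also disregard orbits that converge to a fixed point where $T'$ is invertible and has an eigenvalue of modulus greater than $1$.

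In the first three constructions $x=\tan\theta$ is a point of the circle $\T=\R/\pi\mathbb Z$. The step $\theta^+=\theta+\arctan v$ is the rational map $x^+=(x+v)/(1-xv)$. For functions on $\T$ a prime denotes $d/d\theta=(1+x^2)\,d/dx$, while $p'=dp/dx$. Arc lengths can be replaced by chord lengths in all requirements, so these remain first-order. Dividing each $q_j$ by a power of $1+x^2$, we make it analytic on $\T$. The function
\[
\phi=p^2/(1+x^2)^{\deg p}
\]
is analytic and nonnegative on $\T$, and it vanishes exactly at the real roots of $p$.

\subsection{Superattracting limits}

Let $\iota(S)=0$, so that all real roots are good. Put $g=-p(x)p(x+\delta)/(1+x^2)^{\deg p}$. For small $\delta$, the zeros of $g$ on $\T$ are the real roots $\zeta$, where $g'<0$, and the points $\zeta-\delta$, where $g'>0$. Define
\[
\omega=\frac{-g'}{(g')^2+\phi},\qquad \tau=\frac{\eta^2\omega+\eta\phi}{\eta^2+\phi},\qquad
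\theta^+=\theta+\arctan(\tau g),\qquad y_j^+=\frac{y_j^2}{1+y_j^2}.
\]
At a root we have $\tau g'=-1$, so $(\zeta,0)$ is superattracting.

Choose a closed arc centered at each root on which $g'<0$, $\omega>0$ and $\max\omega\cdot\max|g'|<2$. Since $\tau$ is a convex combination of $\omega$ and $\eta$, for small $\eta$ each step within this arc strictly reduces a nonzero distance to the root. Off the arcs $\tau=\eta+O(\eta^2)$, so $\theta$ moves by small steps in the direction of $g$. Unless it starts at a point $\zeta-\delta$, it reaches one of the arcs. Also $y\to0$. This proves (a).

\subsection{Strictly stable limits on the line}

Let $N=1$, and take~\eqref{basic} with $s=1$. We construct a circle map that expands everywhere except near the good roots.

For small $\lambda>0$ the function $x-\lambda p'/p$ has positive $x$-derivative $1+\lambda\sum_\zeta(x-\zeta)^{-2}$, because the terms with nonreal $\zeta$ are bounded. Its poles on $\T$ are simple. Hence its negative reciprocal
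\[
u=\frac{p}{\lambda p'-xp}
\]
is an orientation-preserving local diffeomorphism $\T\to\R\cup\{\infty\}$, whose zeros are the real roots of $p$ and $\infty$. Put $q=q_1-M\phi$, with $M$ so large that $q(\infty)<0$. Then $q$ is positive at the good roots and negative at all other zeros of $u$. Define
\[
T(\theta)=\theta+\arctan v,\qquad v=\frac{u^3}{1+u^2}-\eta\,\frac{uq}{1+u^2}.
\]
This map is smooth in $(\theta,\eta)$, including at the poles of $u$.

Fix small arcs around the zeros of $u$. Off these arcs $T'>1$ for $\eta=0$, and hence for small $\eta$. On the arcs use $u$ as a coordinate. The derivative of $u^3/(1+u^2)$ is at least $\frac52u^2$. The derivative of $uq/(1+u^2)$ is at most $2q$ near a good root and is negative near the other zeros. Thus $T'>1$ outside the intervals $\{u^2<\eta q\}$ around the good roots. On these intervals $v$ has the sign opposite to $u$, and $v'=O(\eta)$. So their points converge to the root, whose multiplier is $1-\eta qu'\in(0,1)$.

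Let $\Gamma$ be the compact, forward invariant set of points that never enter these intervals. It is null by the usual distortion argument~\cite{MS}, which we recall. The map expands uniformly near $\Gamma$, so inverse branches along orbits in $\Gamma$ contract arcs of a fixed length with bounded distortion. A density point of $\Gamma$ would therefore yield an arc contained in $\Gamma$. The images of this arc would grow until they covered $\T$, which is impossible. This proves (b) and (c) for $N=1$.

\subsection{Strictly stable limits in dimension $N\ge2$}

Take~\eqref{basic} with $s=N$, adding inequalities $1>0$ if necessary. The sign of $q_1$ will govern stability in the direction $x$, and the sign of $q_j$ in the direction $y_j$. When $t=|y|^2$ is large, the point will travel around $\T$ until it meets a real zero of $R(x,1)$, where $y$ collapses. The iteration is
\begin{equation}\label{highway}
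\theta^+=\theta+\arctan\big(\varepsilon(g+\sigma t)\big),\qquad y_j^+=b\,\mu_j\,h(t)\,y_j\quad(2\le j\le N),
\end{equation}
where
\[
g=\frac{-pp'q_1}{(1+x^2)^{\deg p}},\quad \mu_j=1-\kappa(q_j-M\phi),\quad
h(t)=\frac{1+2t}{1+\nu^2t^2},\quad b=\frac{R(x,1)^2+\eta^2}{R(x,1)^2+\eta}.
\]

\paragraph{Choice of parameters.}
Take $M$ so large that $q_j-M\phi<0$ at all zeros of $g$ other than roots of $p$. Take $\kappa>0$ so small that $|\mu_j-1|\le\frac14$. Each of the finitely many zeros $\zeta$ of $g$ is of one of three types:
\begin{itemize}
\item[(A)] some $\mu_j>1$;
\item[(B)] all $\mu_j<1$, and $g'>0$;
\item[(C)] all $\mu_j<1$, and $g'<0$.
\end{itemize}
Type (C) consists exactly of the good roots. Choose disjoint closed arcs $U_\zeta$ centered at the zeros, on which these inequalities persist. Choose $\sigma>0$ with $|g|>2\sigma$ off their interiors. Choose $t_1\in(0,1)$ such that $\mu_j(1+2t_1)<1$ for all $j$ on the arcs of types (B) and (C).

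Put $t_2=(1+\max|g|)/\sigma>1$ and $t_3=18\nu^{-3}$. For small $\nu$ we have $1\le h\le3$ and $h'\ge1$ on $[0,1]$, and
\begin{equation}\label{h}
th(t)^2\le t_3/2\quad(t\ge0),\qquad th(t)^2\ge4\min(2t,t_2)\quad(1\le t\le t_3).
\end{equation}
For the second bound, note that $h^2\ge8$ on $[1,1/\nu]$, while $th^2\ge\nu^{-4}/t\ge1/(18\nu)$ on $[1/\nu,t_3]$.

For small $\delta$, the real zeros of $R(x,1)$ lie just to the left of the good roots, with at least one beside each good root $\xi$. Enclose those beside $\xi$ in the interior of a closed arc $J_\xi\subset\operatorname{int}U_\xi$ on which $g>0$. The function $b$ is analytic on $\T$ and has values in $[\eta,1]$. It equals $\eta$ at these zeros and tends to $1$ uniformly off the arcs $J_\xi$ as $\eta\to0$. For small $\eta$ we therefore have:
\begin{itemize}
\item $b\mu_j\ge\frac12$ for all $j$ off the arcs $J_\xi$;
\item on each arc of type (A), $b\mu_j>1$ for a fixed $j$;
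\item $b^2t_3\le t_1$ on some nondegenerate subarc $J'_\xi$ of each $J_\xi$.
\end{itemize}
By~\eqref{h}, $t^+\le b^2t_3\le t_3$. After the first step, the increments of $\theta$ are therefore $O(\varepsilon)$. We choose $\varepsilon$ last.

\paragraph{Traps.}
For a good root $\xi$ consider $U_\xi\times\{t\le t_1\}$. Here $t$ decreases geometrically. For fixed $t$ the map $\theta\mapsto\theta^+$ is an increasing contraction that moves both endpoints of $U_\xi$ inward. So this set, which we call a trap, is invariant, and its orbits converge to $(\xi,0)$. The Jacobian at this point is diagonal with entries $1+\varepsilon g'$ and $b\mu_j$, all in $(0,1)$. It remains to show that almost every orbit enters a trap.

\paragraph{Orbits that avoid the traps.}
Take such an orbit, omit its first point, and lift $\theta$ to $\R$. Near $J_\xi$ the motion is to the right, with speed bounded below. Since the steps are small, the orbit visits each lift of $J_\xi$ only finitely often and never crosses it leftward. It cannot cross it rightward either, because it would visit $J'_\xi$ and be trapped at the next step. Hence the lifted angle is bounded, and the orbit eventually avoids all $J_\xi$.

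From then on $t^+\ge th(t)^2/4$. If $t\ge1$ at some later time, then~\eqref{h} gives $t\ge t_2$ for all large times. Then $g+\sigma t\ge1$, and the lifted angle is unbounded. Thus eventually $t<1$. Near each arc complementary to the $U_\zeta$, the motion now has the direction of $g$ and speed bounded below. By the preceding argument, the orbit eventually stays in a single $U_\zeta$.

In type (A), some $|y_j|$ grows geometrically unless $y_j=0$, so these orbits form a null set. In type (B), suppose that $t\le t_1$ at some time after the orbit has settled in $U_\zeta$. Then $t\to0$, and
\[
\operatorname{dist}(\theta^+,\zeta)\ge(1+c)\operatorname{dist}(\theta,\zeta)-\varepsilon\sigma t
\]
for a constant $c>0$. This forces convergence to the saddle $(\zeta,0)$, so these orbits also form a null set. In all remaining cases the orbit eventually stays in the shell $t_1<t<1$.

\paragraph{Orbits that stay in the shell.}
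Suppose that the orbits of $(\theta,y)$ and $(\tilde\theta,\tilde y)=(\theta,\lambda y)$, with $\lambda>1$, both stay in the shell. Along these orbits put
\[
r=\operatorname{dist}(\theta,\tilde\theta),\qquad \ell=\min_{y_j\ne0}\log(\tilde y_j/y_j),\qquad \Delta=\tilde t-t .
\]
If $\ell>0$, then $\Delta\ge2t_1\ell$. Let $L$ be a Lipschitz constant for $g$ and all $\log(b\mu_j)$. Since $(\log h)'\ge\frac13$ on $[0,1]$, we get
\[
\ell^+\ge\ell+\Delta/3-Lr,\qquad r^+\le r+\varepsilon(Lr+\sigma\Delta).
\]
Initially $\ell>0$ and $Lr\le t_1\ell/3$. These conditions give $Lr\le\Delta/6$, and hence $\ell^+\ge\ell+\Delta/6$. They are therefore preserved if $\varepsilon L(\frac16+\sigma)\le t_1/18$. But then $\ell^+\ge(1+t_1/3)\ell$ at every step, which contradicts $\Delta<1$.

So each ray $\{(\theta,\lambda y):\lambda>0\}$ contains at most one point whose orbit stays in the shell. These points form a Borel set, which is null by Fubini's theorem. This completes the proof of (b).

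\subsection{Asymptotically stable limits in dimension $N\ge2$}

Let $S$ be arbitrary, so that the normal form has exactly one good root $\xi$. We may take $N=2$, since further coordinates can be halved at each step. Put $z^*=(\xi,0)$, and let $Z$ be the set of points $(\zeta,0)$ with $\zeta$ a real root of $p$.

The coordinate $y$ will act as the momentum of a heavy ball~\cite{Po} which gains energy and so leaves every well. A real line contained in $\{R=0\}$ will stop the ball and guide it to $z^*$, as in sliding mode control~\cite{U}.

Put $U=p^2(1+\lambda x^2)$ and $W=U(x)+y^2/2$. In this subsection primes on $U$ denote $d/dx$. We have $U'=2p\,(p'+\lambda x(xp)')$. The polynomials $p'$ and $x(xp)'$ have no common multiple zero, so all but finitely many members of their pencil are squarefree. The second factor of $U'$ is nonzero at real roots of $p$. Hence for small $\lambda>0$ all critical points of $W$ are nondegenerate.

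Choose $E$ so large that $\langle\nabla W,z-z^*\rangle>0$ on $\{W\ge E\}$, and let $\Omega=\{W\le4E\}$. Define
\begin{gather*}
X_0=(y,-U')+\beta(2E-W)\nabla W,\qquad X=R^2X_0-(0,\eta y^{2D+1}),\\
T(z)=z+\tau X,\qquad \tau=\varepsilon\,\frac{R^2+y^{2D+2}}{(1+x^2+y^2)^k}.
\end{gather*}
The integer $k$ is large and depends only on the degrees. The small parameters are chosen in the order $\beta,\delta,\eta,\varepsilon$. Note that $T(z^*)=z^*$ and that $T'(z^*)$ is the identity.

The field $(y,-U')$ has angular velocity $-\langle\nabla W,z-z^*\rangle/|z-z^*|^2$ about $z^*$. For small $\beta$, the angular velocity of $X_0$ is therefore bounded above by a negative constant on $\{E\le W\le4E\}$ and on a small punctured disc $V$ about $z^*$.

\paragraph{All orbits enter $\Omega$.}
On $\{W\ge3E\}$ the norm of $\nabla W$ is bounded below, so $\langle\nabla W,X\rangle\le-c(R^2+y^{2D+2})<0$ for some $c>0$. For large $k$, the Taylor remainder of $W(z+\tau X)$ is $O\big(\varepsilon\tau(R^2+y^{2D+2})\big)$, uniformly in $z$. Hence for small $\varepsilon$ each step from this set strictly decreases $W$. Also $T$ maps $\{W\le3E\}$ into $\Omega$. Thus $\Omega$ is invariant, and by compactness of the sublevel sets every orbit enters it. On $\Omega$ we have
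\begin{equation}\label{steps}
|T(z)-z|=O(\varepsilon|z-z^*|),
\end{equation}
so one step changes the polar angle about $z^*$ by $O(\varepsilon)$.

\paragraph{An absorbing cone.}
For $y\ne0$ put $v=(\xi-x)/(\delta y)$. For an interval $J$ let $C_J=\{z\in\Omega: y\ne0,\ v\in J\}$, and let $C=C_{[1/2,2]}$.

For small $\delta$, the factors of~\eqref{R} with nonreal $\zeta$ do not vanish on $\Omega$. The factors of a real root $\zeta\ne\xi$ multiply to a definite form of degree $D$ in $(x-\zeta,y)$. The factors of $\xi$ are $\delta y(w-v)$, and at least one of the numbers $w$, say $w_*\in(\frac12,\frac32)$, is real. Consequently there is $c_0>0$ with
\begin{equation}\label{Rbound}
R^2\ge c_0\operatorname{dist}(z,Z)^{2D}\ge c_0y^{2D}\qquad\text{on }\Omega\setminus C_{(1/2,3/2)} .
\end{equation}
Moreover, $R/y^D$ is a polynomial in $(v,y)$ that vanishes at $v=w_*$.

On $C_{[0,3]}$ we have $U'=O(\delta|y|)$. Hence $X=y\,(X_1,X_2)$ there, with
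\[
X_1=R^2(1+O(\delta)),\qquad X_2=O(R^2)-\eta y^{2D},
\]
where the implied constants do not depend on $\delta$ or $\eta$. A direct computation gives
\[
v^+-v=\tau\frac{y}{y^+}\Big(-\frac{X_1}{\delta}-vX_2\Big)
=\tau\frac{y}{y^+}\Big(\eta vy^{2D}-\frac{R^2}{\delta}\big(1+O(\delta)\big)\Big).
\]
For small $\eta$ the last bracket is negative when $v\in[0,\frac12]\cup[\frac32,3]$, by~\eqref{Rbound}. It is positive when $v$ lies in a sufficiently small fixed neighborhood of $w_*$. By~\eqref{steps}, for small $\varepsilon$ the set $C_{[w_*,2]}$ is invariant, and an orbit that enters $C$ from $\Omega\setminus C$ lands in this set. So every orbit eventually stays in $C$ or eventually stays in $\Omega\setminus C$.

On $C$ the quantity $|(x-\xi)y|$ is comparable to $|z-z^*|^2$. One step multiplies it by
\begin{equation}\label{cone}
\Big(1-\frac{\tau X_1}{\delta v}\Big)(1+\tau X_2)\le\exp(-\tau\eta y^{2D}),
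\end{equation}
where we use that $\delta$ is small and that both factors are positive. Since $\tau$ is bounded below on $\Omega$ wherever $|y|$ is, an orbit that stays in $C$ converges to $z^*$.

\paragraph{Orbits that avoid the cone.}
By~\eqref{Rbound}, on $\Omega\setminus C$ we can write $X=R^2\big(X_0-(0,\kappa y)\big)$ with $0\le\kappa(z)\le\eta/c_0$. For small $\eta$ and $\varepsilon$ this has two consequences outside $C$. First, on $\{E\le W\le4E\}$ and on $V$, each step turns clockwise about $z^*$ by an angle comparable to $\tau R^2$. Second, on $\{W\le\frac32E\}$ we have $|X|=O(R^2|\nabla W|)$ and, for some $c>0$,
\begin{equation}\label{ascent}
W(T(z))\ge W(z)+c\,\tau R^2|\nabla W|^2 .
\end{equation}

Consider an orbit that stays in $\Omega\setminus C$. If it reaches $\{W\ge E\}$, it remains there, by~\eqref{ascent} and the smallness of the steps. It then rotates at a speed bounded below. By~\eqref{steps} it cannot jump over $C$, which is a contradiction.

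So $W<E$ along the orbit. By~\eqref{Rbound} and~\eqref{ascent}, the steps tend to zero and all limit points are critical points of $W$. The orbit therefore converges to one such point. If this is a local minimum, the orbit is eventually equal to it, because $W$ is nondecreasing. Otherwise $U''<0$ there, and
\[
\det X_0'=\big(1+\beta^2(2E-W)^2\big)U''<0 .
\]
Then $T'=\mathrm{Id}+\tau R^2X_0'$ is invertible for small $\varepsilon$ and has an eigenvalue greater than $1$. In both cases these orbits form a null set. Hence almost every orbit converges to $z^*$.

\paragraph{Stability.}
An orbit in $\Omega$ has at most three phases: in $C$, outside $C$, and in $C$ again. During a phase in $C$, the distance to $z^*$ grows by at most a constant factor, by~\eqref{cone}. In $V\setminus C$, each step changes $\log|z-z^*|$ by $O(\tau R^2)$, which is at most a constant times the angle turned. The total angle turned before entering $C$ is at most $2\pi$.

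Thus an orbit starting close enough to $z^*$ stays within a constant multiple of its initial distance from $z^*$. If it stayed outside $C$ from some time on, it would land on $z^*$ by the preceding paragraph. By~\eqref{steps} this happens only if it starts there. Hence $z^*$ is asymptotically stable, and the proof of Theorem~\ref{main} is complete.

\section{Minimization of real polynomials}\label{sec:min}

For even $d$, let $\mathcal P_{n,d}$ be the set of real polynomials of degree $d$ in $n$ variables with positive definite leading form. Let $\mathcal P^+_{n,d}$ consist of those that are positive on $\R^n$. We regard $\R^n$ as a subspace of $\R^N$, where $N\ge n$ is arbitrary.

Let $d=2e\ge4$. Consider a method $T=G/H$ with $G,H$ real analytic near $\mathcal P^+_{n,d}\times\R^n$. This includes the RMNM for~\eqref{penalty}, even when $\gamma$ is a rational or analytic function of the coefficients of $F$. Criterion~\eqref{SC} remains valid, with analytic $Q_i$. Assume that for a dense set of $F\in\mathcal P^+_{n,d}$ some global minimizer is a strictly stable fixed point. We show that many non-global minima must then attract. The reason is that the signs of the $Q_i$ cannot always distinguish a pair of lower real minima from a pair of complex conjugate critical points.

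\paragraph{A family of polynomials.}
Write $x=(x',x_n)$, and consider the lines $x'=\beta$, where $\beta\in\mathbb Z_{\ge0}^{n-1}$ and $|\beta|<e$. To each line attach a monic polynomial $\chi_\beta(x_n)$ of degree $e-|\beta|$, which is a product of quadratic factors and at most one linear factor. Number all factors on all lines by $j=1,2,\dots$, with the $M$ quadratic ones first. Take them to be
\[
\varphi_j=(x_n-j)^2-u_j\quad(j\le M,\ |u_j|<\tfrac14),\qquad \varphi_j=x_n-j\quad(j>M).
\]
They are pairwise coprime. Let $Z_j$ be the set of real zeros of $\varphi_j$ on its line. Put $m=M+1$ if there is a linear factor, and $m=M$ otherwise.

The map $f\mapsto(f(\beta,\cdot)\bmod\chi_\beta)_\beta$ is bijective on polynomials of degree less than $e$. Indeed, write $f=\sum_\alpha\binom{x'}{\alpha}f_\alpha(x_n)$ with $\deg f_\alpha<e-|\alpha|$. Then $f(\beta,\cdot)=f_\beta+\sum_{\alpha<\beta}\binom\beta\alpha f_\alpha$, with the componentwise order, so the system is triangular.

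Let $\mathcal I_u$ be the kernel of this map on all polynomials. For each monomial $x^\alpha$ of degree $e$ there is a unique $h_\alpha\in\mathcal I_u$ with $\deg(h_\alpha-x^\alpha)<e$. The $h_\alpha$ generate $\mathcal I_u$, since they reduce every polynomial to degree less than $e$. Hence
\[
F_u=\sum_{|\alpha|=e}h_\alpha^2\in\mathcal P_{n,d}
\]
has real zero set $\bigcup_jZ_j$. At a simple root of $\varphi_j$ the ideal $\mathcal I_u$ is locally maximal, so the Hessian of $F_u$ is positive definite there.

Let $\ell_j$ be the polynomial of degree less than $e$ that is congruent to $x_n$ modulo $\varphi_j$ and to $0$ modulo all other factors, each on its own line. Both $F_u$ and $\ell_j$ are analytic in $u$. If $Z_j\ne\emptyset$, then $\ell_j^2$ is positive on $Z_j$ and is largest at a single point $\xi_j\in Z_j$. For a polynomial $L$ of degree at most $d$, to be chosen below, put
\[
F_{u,\lambda}=1+F_u+\sum_{j=1}^m\lambda_j\ell_j^2+\lambda_{m+1}L .
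\]
For $k\le m$ let $\mathcal U_k$ be the box of those $u$ with $u_j>0$ for $k\le j\le M$. On this box $\xi_k$ is a nondegenerate minimizer of $F_u$. It continues analytically to a nondegenerate local minimizer $x^{(k)}(F)$ of every $F$ near $1+F_u$.

Given signs for the $\lambda_j$, we say that a statement holds for \emph{successively small} $\lambda$ if it holds when $|\lambda_1|$ is small enough, $|\lambda_2|$ is small enough depending on $\lambda_1$, and so on. Let $u\in\mathcal U_k$ and $\lambda_k<0$. We claim that $x^{(k)}$ is the unique global minimizer of $F_{u,\lambda}$ for successively small $\lambda$ in each of the cases
\[
\text{(I) } u_j<0\text{ for all }j<k,\qquad\qquad \text{(II) } u_j>0\text{ and }\lambda_j>0\text{ for all }j<k .
\]

In both cases $F_u+\sum_{j<k}\lambda_j\ell_j^2$ is nonnegative, its zero set is $\bigcup_{j\ge k}Z_j$, and these zeros are nondegenerate. This is clear in case (II). In case (I) it follows from $\ell_j^2=O(F_u)$ for $j<k$, which holds because $\ell_j$ has degree less than $e$ and vanishes at all real zeros of $F_u$. Adding $\lambda_k\ell_k^2$ changes the minimum value near a zero $\zeta$ to $\lambda_k\ell_k(\zeta)^2+O(\lambda_k^2)$. This is smallest for $\zeta=\xi_k$. A unique nondegenerate global minimizer persists under the remaining small terms, and the claim follows.

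\paragraph{Signs of the stability conditions.}
Evaluate $G-Hz$ and the $Q_i$ at $(F,x^{(k)}(F))$, and denote the latter values by $Q_{ik}(F)$. Consider the open set where $x^{(k)}$ is the unique global minimizer. By our assumption, on this set $G=Hz$ and $Q_{ik}\ge0$, with strict inequality on a dense subset. By (II), this set accumulates at $1+F_u$ whenever all $u_j>0$. By analyticity, $G=Hz$ holds for all $F$ near such a polynomial, and $Q_{ik}$ is not identically zero there. Fix one such $u$, and choose $L$ so that no $Q_{ik}$ vanishes identically in the direction $L$.

Now fix $i,k$ and expand
\[
Q_{ik}(F_{u,\lambda})=\sum_\alpha c_\alpha(u)\lambda^\alpha .
\]
The coefficients are analytic on the connected set $\mathcal U_k$, and not all of them vanish. Among the exponents with $c_\alpha\not\equiv0$, minimize $\alpha_{m+1}$, then $\alpha_m$, and so on. For the resulting $\alpha$ and any $u$ with $c_\alpha(u)\ne0$, the sign of $Q_{ik}$ for successively small $\lambda$ is that of $c_\alpha(u)\lambda^\alpha$. Such $u$ are dense in $\mathcal U_k$.

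In case (I) this sign is positive whatever the signs of $\lambda_1,\dots,\lambda_{k-1}$. Hence $\alpha_1,\dots,\alpha_{k-1}$ are even. Now let all $u_j>0$. By case (II) the sign is positive when $\lambda_j>0$ for $j<k$ and $\lambda_j<0$ for $j\ge k$. By evenness it remains positive when all $\lambda_j$ are negative.

Choose a positive $u$ at which the selected coefficients are nonzero for all $i,k$, and take $\lambda$ negative and successively small. By~\eqref{SC}, all of $x^{(1)},\dots,x^{(m)}$ are strictly stable fixed points. By the claim with $k=1$, only $x^{(1)}$ is a global minimizer. These properties persist for nearby polynomials.

It remains to count. For $n=1$ we have $m-1=\lfloor(e-1)/2\rfloor$. For $n\ge2$ a line with $|\beta|=e-1$ carries a linear factor, so
\[
m-1=M\ge\frac12\sum_{|\beta|<e}(e-1-|\beta|)=\frac12\binom{n+e-2}{n}.
\]
This proves the next theorem.

\begin{theorem}\label{false}
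Let $d\ge4$ be even and $N\ge n$. Let $T=G/H$ be a method on $\R^N$ with $G,H$ real analytic near $\mathcal P^+_{n,d}\times\R^n$. Suppose that for a dense set of $F\in\mathcal P^+_{n,d}$ some global minimizer of $F$ is a strictly stable fixed point. Then, for all $F$ in a nonempty open set, at least
\[
\Big\lfloor\frac{d-2}{4}\Big\rfloor\quad(n=1),\qquad\qquad
\Big\lceil\frac12\binom{n+d/2-2}{n}\Big\rceil\quad(n\ge2)
\]
non-global local minimizers of $F$ are strictly stable fixed points.
\end{theorem}

For fixed $n$ the order $d^n$ is optimal, since a generic polynomial has at most $(d-1)^n$ critical points. Together, the two theorems settle the existence of rational methods for global minimization.

\begin{corollary}
Let $d\ge2$ be even, and consider the problem of finding a global minimizer of $F\in\mathcal P_{n,d}$. Convergence refers to generic $F$ and almost every starting point.
\begin{itemize}
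\item[(i)] A rational method on $\C^n$ solves it with asymptotically stable limits. For $n\ge2$ there is also such a method on $\R^n$.
\item[(ii)] For $n=1$, a rational method on the real line that converges to the global minimizer exists if and only if $d\le4$.
\item[(iii)] For any $N\ge n$, a rational method on $\R^N$ solves it with strictly stable limits if and only if $d=2$ or $(n,d)=(1,4)$. In all other cases the index is infinite.
\item[(iv)] If only the real part of the limit is required to be a global minimizer, then a rational method on $\C^n$ solves it with superattracting limits.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{main}(c). For $d=2$ the index is $0$. For $(n,d)=(1,4)$, a translation gives $F'=c(x^3+\alpha x+\beta)$ with $c>0$ and, generically, $\beta\ne0$. Since $F(x)-F(-x)=2c\beta x$, a global minimizer satisfies $\beta x<0$. By Descartes' rule exactly one critical point does so, and the index is at most $1$.

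In all other cases the bound in Theorem~\ref{false} is positive, which excludes strictly stable limits for every $N$. By Theorem~\ref{main}(b) the index is infinite. Parts (ii) and (iii) now follow from Theorem~\ref{main}.

For (iv), take the normal form of the problem in $\R^n$, and let $w$ be one of the imaginary coordinates. The equations $p=0$, $y=0$, $\rho(x,w)=0$ show that the relaxed problem has index $0$.
\end{proof}

On smaller families, complex space also helps strictly stable methods.

\begin{example}
Let $F_0\ge0$ have a positive definite leading form and exactly $m\ge2$ real zeros $\xi_1,\dots,\xi_m\in\R^n$, all nondegenerate. Let $L_1,\dots,L_m$ be polynomials of lower degree with $L_j(\xi_i)=\delta_{ij}$ and $\nabla L_j(\xi_i)=0$. Consider the global minimization of $F_0+\sum_ja_jL_j$ for $a$ in a small ball about $0$. A rational method solves it with strictly stable limits on $\R^n$ if and only if $m\le n+1$, and on $\C^n$ if and only if $m\le2n+1$.
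\end{example}

Indeed, the minimizer is the point $\xi_j$ with the least $a_j$, and it suffices to show that the index is $m-1$. For the upper bound, let $q_0=F_0$ and interpolate $q_i(a,\xi_j)=a_{j+i}-a_j$ for $1\le i<m$, with indices modulo $m$.

For the lower bound, evaluate~\eqref{basic} at $z=\xi_m$. The polynomial $q_0(a,\xi_m)$ vanishes on an open set, hence identically. Put $\lambda_j=a_j-a_m$ for $j<m$, and $\lambda_m=a_m$. Generically, the $s$ inequalities hold exactly when $\lambda_1,\dots,\lambda_{m-1}>0$. For successively small $\lambda$ each polynomial has the sign of one monomial. Each inequality is thus an affine equation over $\mathbb F_2$ in the signs of the $\lambda_j$. These equations define a subspace of codimension $m-1$, so $s\ge m-1$.

\section{Conclusions}

We have characterized the semialgebraic problems that rational iterations solve for generic data and almost every starting point, for three types of stability. Passing from $\R^n$ to $\C^n$ raises the number of inequalities that a strictly stable method can enforce from $n$ to $2n$. Under asymptotic stability, passing from $\R$ to $\C$ removes every obstruction.

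For polynomials of fixed even degree with positive definite leading form, the preference for the global minimum sought in~\cite{Y} can therefore be achieved by a rational iteration in complex space. Apart from quadratics and univariate quartics, it cannot be achieved with a limit that is both real and strictly stable. No analytic choice of the regularizer or penalty in the RMNM changes this.

The methods constructed here use all the coefficients of the problem and are not instances of the RMNM. Their formulas may be very large and their steps very small, and we give no complexity bounds. The non-global minima produced in Theorem~\ref{false} have values close to the optimum, so that theorem does not exclude approximate guarantees.

\end{document}
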